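# FISHER INFORMATION, PERCENT POINTS AND MINIMAX REGRESSION

Claude

*Autonomous unpublished manuscript*

Suppose that only $k\ge2$ percent points of the error distribution of a linear model are known, and that the number of parameters per observation tends to $\kappa>0$. For designs whose entries are i.i.d. and standardized, with a bounded density and a finite fourth moment, the minimax error among all estimators is determined for all but countably many $\kappa$. Where it is finite, there is a unique limiting least favorable distribution. This distribution has a singular component, its lower information dimension is exactly $1-\kappa$, and as $\kappa\to0$ it tends to Huber's spline of minimal Fisher information.

*Key words and phrases.* Fisher information, percent points, minimax estimation, high-dimensional regression, information dimension.

**Problem.** Estimate $\beta\in\mathbb R^p$ from $y_i=x_i^T\beta+e_i$, $i=1,\dots,n$, when $p$ is proportional to $n$ and nothing is known about the error distribution function $F$ except $k\ge2$ of its values.

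Huber [8] showed that exactly one distribution $F_0$ through the given points minimizes the Fisher information $I(F)=\int f'^2/f$, and that the square root of its density is a spline. The statistical interest of this minimum is that it measures the precision which the points guarantee: classical theory suggests a squared error of about $p/(nI(F_0))$. But that theory requires $p/n$ to be negligible. We find the guaranteed precision when it is not. The answer is again given by a convex interpolation problem with a unique solution, but this solution never has a density.

Let the given values be $F(\xi_i)=t_i$, where $\xi_1<\dots<\xi_k$ and $0=t_0<t_1<\dots<t_k<t_{k+1}=1$, and let $\mathscr P$ be the set of distributions taking these values. Put $m_i=t_{i+1}-t_i$ and $\alpha=t_k-t_1$. The errors are i.i.d. and independent of the design matrix $X$. The entries of $X$ are i.i.d. from a fixed law with mean 0, variance 1, a finite fourth moment and a bounded density. We let $p/n\to\kappa\in(0,\infty)$.

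Call an error $\tau$ *attainable* on a set of distributions if some sequence of estimators, possibly randomized, satisfies $P(\|\hat\beta-\beta\|>\tau)\to0$ uniformly over that set and over $\beta\in\mathbb R^p$. The *minimax error* is the infimum of the attainable $\tau$.

As in [8], we close $\mathscr P$ in the vague topology. Let $C_0,\dots,C_k$ be the closed intervals into which the $\xi_i$ divide the line, and write $|F|$ for total mass. Let $\mathscr F$ consist of the measures $F=F^{(0)}+\dots+F^{(k)}$ such that $F^{(i)}$ is carried by $C_i$ and $|F^{(i)}|\le m_i$, with equality for $0<i<k$. This set is convex and vaguely compact. With $N_s$ the centered normal law of standard deviation $s$, define

$$J(F,s)=s^2I(F*N_s),\qquad A(F;\sigma,\tau)=\int_\sigma^\tau J(F,s)\,\frac{ds}s,\qquad M(F,\tau)=\sup_{0<\sigma<\tau}\frac{A(F;\sigma,\tau)}{\log(\tau/\sigma)},\tag{1}$$

$$T(F,\kappa)=\sup\{\tau>0:M(F,\tau)\le\kappa\},\qquad T(\kappa)=\sup_{F\in\mathscr F}T(F,\kappa),\tag{2}$$

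where $\sup\emptyset=0$. The function $T(\kappa)$ is nondecreasing.

**THEOREM.** *Under these assumptions the following statements hold. In* (ii) *to* (v) *it is assumed that $\kappa<\alpha$.*

(i) *Every $\tau>T(\kappa)$ is attainable on $\mathscr P$. For every $\tau<T(\kappa-0)$ there is an $F\in\mathscr P$ under which all estimators satisfy $\sup_\beta P(\|\hat\beta-\beta\|>\tau)\to1$. Thus the minimax error is $T(\kappa)$, except possibly at the countably many jumps of $T$. It is finite if and only if $\kappa<\alpha$.*

(ii) *Exactly one $F_\kappa\in\mathscr F$ satisfies $T(F_\kappa,\kappa)=T(\kappa)$. It is a probability distribution with a finite exponential moment. If any weak neighborhood of $F_\kappa$ is removed from $\mathscr P$, the minimax error is strictly less than $T(\kappa)$.*

(iii) *The lower information dimension of $F_\kappa$ is $1-\kappa$. That is, if $e\sim F_\kappa$ and $H$ is Shannon entropy,*
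$$\liminf_{\sigma\to0}\frac{H(\lfloor e/\sigma\rfloor)}{\log(1/\sigma)}=1-\kappa .$$
*The singular component of $F_\kappa$ has mass at least $\kappa$, so that $I(F_\kappa)=\infty$. If the errors have the law $F_\kappa$ and $p/n\to\kappa'\in(0,\kappa)$, then $\beta$ can be estimated consistently.*

(iv) *Let the design be normal. There are an $F\in\mathscr P$ with a smooth density and a $\tau>T(\kappa)$ such that, under $F$, every M-estimator whose loss is convex, Lipschitz and uniquely minimized at 0 has limiting error at least $\tau$. If $\kappa$ is close enough to $\alpha$, such an $F$ exists for arbitrarily large $\tau$.*

(v) *As $\kappa\to0$, $F_\kappa\to F_0$ weakly and $T(\kappa)^2/\kappa\to1/I(F_0)$.*

At a continuity point of $T$, (i) and (ii) show that nearly hardest distributions must converge to $F_\kappa$. This is the sense in which it is least favorable. By (iii), the same distribution permits consistent estimation once the sample is enlarged by any fixed percentage.

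The closest earlier result is that of Barbier, Krzakala, Macris, Miolane and Zdeborová [1], who found the Bayes error for a proper prior and a known error law. We use it in Problem A. The equation $J(F,\tau)=\kappa$ occurs in the work of Bean, Bickel, El Karoui and Yu [2] on the best M-estimator for known log-concave errors. Donoho and Montanari [5] solved a minimax problem with $p/n\to\kappa$, for contaminated normal errors and within the family of Huber's M-estimators. When a fraction $\alpha$ of the errors is bounded, d'Orsi, Novikov and Steurer [6] obtained squared error of order $p/(\alpha^2n)$ for $n\gg p/\alpha^2$. Information dimension is known from Wu and Verdú [12] as a threshold for exact recovery, and the last sentence of (iii) is a statement of their type. The new point in (iii) is that the minimax problem selects a law lying exactly on this threshold.

The proof consists of three lemmas on the functionals (1), followed by four auxiliary problems. All measures $F$, $G$ have mass at most 1. We write $f_s$ for the density of $F*N_s$, $Z$ for a standard normal variable, and $h$ for differential entropy.

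If $e\sim F/|F|$ is independent of $Z$, then $u_s=-sf_s'/f_s$ satisfies

$$u_s(e+sZ)=E(Z\mid e+sZ),\qquad J(F,s)=|F|\,E\,u_s(e+sZ)^2 .\tag{3}$$

Hence, in analogy with formula (1) of [8],

$$J(F,s)=\sup_u\int E\{2Zu(x+sZ)-u(x+sZ)^2\}\,F(dx).\tag{4}$$

Here $u$ may range either over $L_2(f_s)$, where $u_s$ attains the supremum, or over the continuous functions with compact support. The first lemma collects standard facts; for (c) compare [13].

**LEMMA 1.** *Let $F\neq0$.*

(a) *$J(\cdot,s)$ is convex, positively homogeneous, translation invariant and vaguely lower semicontinuous. Convolution with a probability does not increase it, and $J(F,s)\le s^2I(F)$. Moreover $0<J(F,s)\le|F|$, with equality only for a point mass.*

(b) *If $G_j\to F$ vaguely, $|G_j|\to|F|$ and $s_j\to s>0$, then $J(G_j,s_j)\to J(F,s)$.*

(c) *As $s\to0$, $J(F,s)$ tends to 0 if $F$ has a density, and to $|F|$ if $F$ is purely atomic.*

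(d) *If $F=G_1+\dots+G_l$, then $0\le\sum_iA(G_i;\sigma,\tau)-A(F;\sigma,\tau)\le\log l$.*

PROOF. Part (a) follows from (3), (4) and the convexity of $I$. For its last assertion, equality would make $e$ a function of $e+sZ$, whereas the conditional law of $e$ is equivalent to $F$.

In (b) the integrands $u_s^2f_s$ converge pointwise. So do their majorants $E(Z^2\mid e+sZ=y)f_s(y)$, whose integrals are the total masses. The generalized dominated convergence theorem applies.

If $F$ has a density, continuity of translation in $L_1$ gives $\int|sf_s'|\to0$, that is, $E|u_s|\to0$. Since $Eu_s^4\le3$, also $Eu_s^2\to0$. If $F$ has atoms at $a_1,\dots,a_l$, insert $u(y)=\sum_iw((y-a_i)/s)$ in (4), with $w$ continuous and compactly supported. The integral tends to $F\{a_1,\dots,a_l\}\,E\{2Zw(Z)-w(Z)^2\}$, and the last factor can be made arbitrarily close to 1. This proves (c).

The first inequality in (d) follows from (a). For the second, (b) allows us to assume compact supports. De Bruijn's identity gives

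$$A(F;\sigma,\tau)=h(F*N_\tau)-h(F*N_\sigma),\tag{5}$$

where $h=-\int f\log f$ is used for all masses. Now $\sum_ih(G_i*N_s)-h(F*N_s)$ is the integral against $f_s$ of the entropy of a distribution on $l$ points. It therefore lies in $[0,\log l]$ for every $s$. ∎

**LEMMA 2.** *Let $G_j\to F$ vaguely, $\kappa_j\to\kappa\in[0,|F|)$ and $M(G_j,\tau_j)\le\kappa_j$. Then the $\tau_j$ are bounded, and each positive limit point $\tau$ satisfies $M(F,\tau)\le\kappa$. Consequently, where $\kappa<|F|$, the function $T(F,\kappa)$ is finite and jointly upper semicontinuous, and the supremum defining it is attained if it is positive.*

PROOF. There are an $a>\kappa$ and an interval, of length $d$ say, to which all but finitely many $G_j$ give mass at least $a$. For a probability $G$ on this interval, (5) and the maximum entropy property of the normal law give $A(G;d,\tau)\ge\log(\tau/(\sqrt2d))$. If $\tau_j>d$, Lemma 1(d) therefore yields

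$$\kappa_j\log(\tau_j/d)\ge A(G_j;d,\tau_j)\ge a\log(\tau_j/d)-\log3 .$$

So the $\tau_j$ are bounded. The assertion on limit points follows from Lemma 1(a) and Fatou's lemma. ∎

Call a distribution *regular* if it has the form $G*N_\sigma$, where $\sigma>0$ and $G$ is a probability with compact support.

**LEMMA 3.** *For each $F\in\mathscr F$ there are regular $P_j\in\mathscr P$ such that $\limsup J(P_j,s)\le J(F,s)$ and $\limsup M(P_j,\tau)\le M(F,\tau)$ for all $s,\tau>0$.*

PROOF. Cut $F$ into $2k+2$ pieces: the atoms of $F^{(i-1)}$ and of $F^{(i)}$ at each $\xi_i$, and the parts of the remainder inside and outside $[-j,j]$. Drop the last piece, move the two atoms at $\xi_i$ to $\xi_i-1/j$ and $\xi_i+1/j$ respectively, and call the result $G_j$.

By Lemma 1(b), $J(G_j,s)\to J(F,s)$ uniformly on compact subsets of $(0,\infty)$. By Lemma 1(d), $A(G_j;\sigma,\tau)\le A(F;\sigma,\tau)+\log(2k+2)$. Use the first fact for $\sigma\ge\sigma_0$ and the second for $\sigma<\sigma_0$, and let $\sigma_0\to0$. This gives $\limsup M(G_j,\tau)\le M(F,\tau)$.

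It remains to correct the masses. Take a probability density $g$ on $[1,2]$ with $I(g)<\infty$. Add to $G_j$ the masses $m_0-|F^{(0)}|$ and $m_k-|F^{(k)}|$, spread according to $g(-x/j)/j$ and $g(x/j)/j$. Call the sum $G_j'$, and put $\sigma_j=j^{-2}$. The vector $m^{j}$ of the masses which $G'_j*N_{\sigma_j}$ gives to the $C_i$ tends to $m=(m_0,\dots,m_k)$.

Fix interior points $a_i\in C_i$, and let $\delta_j\downarrow0$ so slowly that $m-m^j=o(\delta_j)$. Put

$$P_j=\Big((1-\delta_j)G_j'+\sum_iw_i\,\delta_{a_i}\Big)*N_{\sigma_j},$$

where $\delta_a$ is the unit mass at $a$. The equations $P_j(C_i)=m_i$ form a linear system for $w$. Its matrix tends to the identity and its right side is $\delta_j(m+o(1))$. For large $j$ the solution is thus positive and $O(\delta_j)$. Finally,

$$J(P_j,s)\le J(G_j,s)+s^2I(g)/j^2+O(\delta_j).\qquad∎$$

**Problem A.** *Estimation with a known regular $F$ and a normal prior.* Let $p/n\to\gamma>0$ and $\beta\sim N(0,R^2I_p/p)$, and put

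$$L(r)=h(F*N_r)-\gamma\log r+\frac{\gamma r^2}{2R^2}.$$

We use the following case of [1, Theorem 2 and formula (7)].

> *If $L$ has a unique minimizer $r_*$ on $(0,R]$, and $\beta'$ is drawn from the posterior, then $|\beta^T\beta'|\to R^2-r_*^2$ in probability.*

Our design satisfies the moment hypotheses of that theorem. To match the notation of [1], take $\rho=R^2$ and $q=R^2-r^2$. For the normal prior, the inner infimum in formula (3) of [1] equals $q/(2\rho)+\frac12\log(1-q/\rho)-h(F*N_r)/\gamma$, which is a constant minus $L(r)/\gamma$.

The function $L$ tends to infinity at 0 and increases on $[R,\infty)$, so we may minimize over all $r>0$. Its minimizers move monotonically with $R$. Hence the minimizer is unique for all but countably many $R$, and we use only such $R$.

Draw $\beta^1,\dots,\beta^l$ independently from the posterior. Together with $\beta$ they are exchangeable. Their squared norms therefore tend to $R^2$, and their absolute inner products to $R^2-r_*^2$. This has two consequences.

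(A1) *If $\tau>r_*$ and $l$ is large enough, then with probability tending to 1 one of the $2^l$ vectors $l^{-1}\sum_j\pm\beta^j$ lies within $\tau$ of $\beta$.*

Indeed, with the signs of the $\beta^T\beta^j$ the squared distance is at most $r_*^2+R^2/l+o_P(1)$.

(A2) *If $\tau<r_*$, every estimator satisfies $P(\|\hat\beta-\beta\|\le\tau)\to0$.*

For if this probability is at least $c$, then by Jensen's inequality all the $\beta^j$ lie within $\tau$ of $\hat\beta$ with probability at least $c^l$. But

$$\frac1l\sum_j\|\beta^j-\hat\beta\|^2\ge\frac1{2l^2}\sum_{i,j}\|\beta^i-\beta^j\|^2\ge(1-1/l)\,r_*^2-o_P(1),$$

and $(1-1/l)r_*^2>\tau^2$ for large $l$.

To locate $r_*$, note that for $r<r'$ formula (5) gives

$$L(r)-L(r')=\gamma\log(r'/r)-A(F;r,r')-\frac{\gamma(r'^2-r^2)}{2R^2}.\tag{6}$$

With $r'=r_*$ this shows that $M(F,r_*)\le\gamma$, so that

$$r_*\le T(F,\gamma).\tag{7}$$

Now let $\tau<T(\kappa-0)$ and take $\gamma=\kappa$. By Lemma 3 there are an $r'>\tau$ and a regular $F\in\mathscr P$ with $M(F,r')<\kappa$. If $R$ is large, (6) is positive for all $r\le\tau$, and hence $r_*>\tau$. Thus (A2) proves the lower bound in (i).

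**Problem B.** *Estimation with $F$ unknown and $\beta$ unrestricted.* Let $\kappa<\alpha$, and let $\mathscr C\subset\mathscr F$ be closed. We show that

$$\text{every }\tau>\max_{F\in\mathscr C}T(F,\kappa)\text{ is attainable on the probability distributions in }\mathscr C.\tag{8}$$

The plan is to imitate Problem A by random guesses, each of which succeeds with probability about $e^{-\delta n}$, where $\delta$ is small. Repeating the guesses gives a list of candidates, and a few reserved observations choose among them. Paying for a change of measure by repeated sampling is a familiar device in information theory; see, for instance, [7]. Below, "with high probability" means with probability tending to 1, uniformly in $\beta$ and in the error distributions considered.

**LEMMA 4.** *There are a constant $C$ and an estimator $\tilde\beta$ such that $\|\tilde\beta-\beta\|\le C$ with high probability, for error distributions in $\mathscr F$.*

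PROOF. We use two facts about the design. By [14], the operator norm satisfies $\|X\|\le2\sqrt n$ with high probability. By [10, Theorem 1.2], the density of $x_i^Tv$ is at most $\text{const}/\|v\|$.

Fix $\kappa<a'<a<\alpha$. Let $\tilde\beta$ be the first vector, in an enumeration of $\mathbb Q^p$, that has at least $an$ residuals in $[\xi_1-1,\xi_k+1]$, and put $\tilde\beta=0$ if there is none. Such a vector exists with high probability, by the law of large numbers.

For $r\ge1$, the shell $r\le\|b-\beta\|\le2r$ has a 1-net of at most $(5r)^p$ points. Suppose that the shell contains such a vector and that $\|X\|\le2\sqrt n$. Then some net point has at least $a'n$ residuals in the interval obtained by adding $2(a-a')^{-1/2}$ at each end. Conditionally on the errors, the probability of this event is at most

$$(5r)^p\,2^n(C_1/r)^{a'n}\le\big(C_2\,r^{-(a'-\kappa)/2}\big)^n$$

for large $n$ and $r\ge C_1$. The sum over $r=C,2C,4C,\dots$ tends to 0 if $C$ is large. ∎

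**LEMMA 5.** *Let $F\in\mathscr F$, $\tau>T(F,\kappa)$ and $\delta>0$. There are a neighborhood $U$ of $F$ in $\mathscr F$ and a randomized procedure which lists at most $e^{5\delta n}$ vectors, such that, for error distributions in $U$, one of the vectors lies within $\tau$ of $\beta$ with high probability.*

PROOF. We first fix the constants. Choose $\theta>0$ so small that an $n$-set has at most $e^{\delta n}$ subsets of size at most $\theta n$. Let $F_B$ be the restriction of $F$ to $[-B,B]$, where $\pm B$ are not atoms. By Lemma 2 we can take $B$ large and $\sigma,\eta>0$ small, so that

$$T\big(F_B*N_\sigma,\ \kappa/(1-\eta)\big)<\tau,\qquad 16C^2/B^2+|F|-|F_B|<\theta/2 .$$

Put $G=F_B/|F_B|$ and $n'=\lfloor(1-\eta)|F_B|n\rfloor$. Consider Problem A with $n'$ observations, error law $G*N_\sigma$ and $R^2\ge C^2/\delta$. By (7) and homogeneity, $r_*<\tau$, so (A1) applies.

Choose $\zeta>0$ with $\zeta<\eta$, $\zeta<\theta/6$ and $\zeta^2\le\delta\sigma^2$. Cut $(-B,B)$ at points which are not atoms of $F$ into finitely many open intervals of length at most $\zeta$. Let $D_1,D_2,\dots$ be those of positive $F$-measure, and put

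$$U=\{F'\in\mathscr F:\ F'(D_j)>(1-\zeta)F(D_j)\text{ for all }j,\ \ F'[-2B,2B]<|F|+\zeta\}.$$

Let $O=\{i:|y_i-x_i^T\tilde\beta|\le3B/2\}$. One *trial* consists of three steps.

1. Choose uniformly at random an index set which differs from $O$ in at most $\theta n$ places. Keep its first $n'$ elements, and abandon the trial if it has fewer.
2. Draw independently $b\sim N(\tilde\beta,R^2I_p/p)$ and, for the indices kept, $y_i'\sim N(y_i,\sigma^2)$.
3. Apply the procedure of (A1) to the pairs $(x_i,\,y_i'-x_i^Tb)$, and add $b$ to each of the $2^l$ vectors obtained.

The list is the output of $\lceil e^{4\delta n}\rceil$ independent trials. For large $n$ it has the required size.

For the analysis, let the errors have law $F'\in U$. If $e_i\in D_j$, *mark* $i$ with probability $(1-\zeta)F(D_j)/F'(D_j)$, and for a marked $i$ draw $e_i^*$ from $F$ conditioned on $D_j$. The indices are then marked independently with probability $(1-\zeta)|F_B|$. Given the marks, the $e_i^*$ are i.i.d. with law $G$ and independent of $X$. Also $|e_i-e_i^*|\le\zeta$.

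With high probability, at least $n'$ indices are marked, and at most $(|F|-|F_B|+3\zeta)n$ unmarked indices have $|e_i|\le2B$. With high probability also $\|\tilde\beta-\beta\|\le C$ and $\|X\|\le2\sqrt n$, so that at most $16C^2n/B^2$ indices have $|x_i^T(\tilde\beta-\beta)|>B/2$. On these events the marked set differs from $O$ in at most $\theta n$ places. Step 1 then picks it with probability at least $e^{-\delta n}$.

Compare a trial which picks the marked set with an ideal trial which uses the same indices but draws

$$b\sim N(\beta,R^2I_p/p),\qquad y_i'\sim N(x_i^T\beta+e_i^*,\sigma^2).$$

The ideal trial is exactly Problem A for the parameter $\beta-b$, whatever $\beta$ and $F'$ may be. By (A1) and Markov's inequality, its conditional probability $P^*$ of success, given the data, the marks and the $e_i^*$, is at least $\frac12$ with high probability.

Under the same conditioning, the Kullback–Leibler divergence of the ideal trial from the actual one is at most

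$$\frac{pC^2}{2R^2}+\frac{n\zeta^2}{2\sigma^2}\le\delta n .$$

If $Q^*$ is the conditional success probability of the actual trial, the data processing inequality gives $P^*\log(1/Q^*)\le\delta n+\log2$. Hence $Q^*\ge\frac14e^{-2\delta n}$. Thus, with high probability, the data are such that each trial succeeds with probability at least $\frac14e^{-3\delta n}$. All trials then fail with probability at most $\exp(-\frac14e^{\delta n})$. ∎

**LEMMA 6.** *Let $0<\tau<\tau'$. There is a $\delta>0$ with the following property. Given a list of at most $e^{\delta N}$ vectors, one of them within $\tau$ of $\beta$, and $N$ new observations with error distribution $F\in\mathscr F$, one can select a vector within $\tau'$ of $\beta$ with high probability as $N\to\infty$, without knowing $F$.*

PROOF. Put $c(u)=|E\exp(iu^Tx_1)|^2=E\cos u^T(x_1-x_2)$. Uniformly in $p$,

$$1-\|u\|^2\le c(u)\le1-\|u\|^2+C_3\|u\|^4,\qquad c(u)\le\exp\{-c_0\min(\|u\|^2,1)\}.$$

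The last bound holds in one dimension because the entries have a density, and it passes to products. By treating $\|u\|^2\le2r^2/c_0$ and $\|u\|^2>2r^2/c_0$ separately, we get $\sup_{\|u\|\ge r}c(u)\le1-r^2+O(r^4)$ as $r\to0$. So there is a positive $\omega_0\le1/(\xi_k-\xi_1)$ such that

$$c(\omega v)-c(\omega v')\ge\tfrac12(\tau'^2-\tau^2)\omega^2\qquad\text{if }|\omega|\le\omega_0,\ \|v\|\le\tau,\ \|v'\|\ge\tau'.\tag{9}$$

Let $\Delta$ be the triangular density on $[-\omega_0,\omega_0]$. Its characteristic function $\phi$ satisfies $0\le\phi\le1$, and $\phi(z)\ge\frac12$ for $|z|\le1/\omega_0$. Arrange the new observations in disjoint pairs. For a candidate $b$, let $\hat Q(b)$ be the average over the pairs of $\phi$ applied to the difference of the two residuals. With $\hat F$ the characteristic function of $F$,

$$E\hat Q(b)=\int|\hat F(\omega)|^2\,c(\omega(\beta-b))\,\Delta(\omega)\,d\omega .$$

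We have $\int|\hat F|^2\Delta=E\phi(e_1-e_2)\ge\alpha^2/2$. The range $|\omega|\le\alpha^2\omega_0/8$ contributes at most $\alpha^2/4$ to this integral. By (9), $E\hat Q$ at a candidate within $\tau$ of $\beta$ therefore exceeds its value at any candidate beyond $\tau'$ by a constant $g>0$ which does not depend on $F$.

Select a maximizer of $\hat Q$. By Hoeffding's inequality, the probability of failure is at most $2\exp(\delta N-\lfloor N/2\rfloor g^2/2)$, so $\delta=g^2/8$ will do. ∎

To prove (8), let $\max_{\mathscr C}T(F,\kappa)<\tau<\tau'$. By Lemma 2 and compactness, there is a $\kappa_1\in(\kappa,\alpha)$ with $T(F,\kappa_1)<\tau$ on $\mathscr C$. Apply Lemma 5, with $\kappa_1$ in place of $\kappa$, to the first $\lfloor n\kappa/\kappa_1\rfloor$ observations. Finitely many of the neighborhoods cover $\mathscr C$, and we merge their lists. If the $\delta$ of Lemma 5 was chosen small enough, Lemma 6 applies to the merged list and the remaining observations. Hence $\tau'$ is attainable.

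**Problem C.** *Minimization of $M(\cdot,\tau)$ over $\mathscr F$, for fixed $\tau>0$.* By Lemma 1(a) and Fatou's lemma, $M(\cdot,\tau)$ is convex and lower semicontinuous. It therefore attains its minimum $K=K(\tau)$ at some $F\in\mathscr F$. We have

$$0<K(\tau)<\alpha.\tag{10}$$

The first inequality holds because $K\ge J(F,\tau)$. For the second, take a member of $\mathscr F$ with a density and total mass $\alpha$. Its $J$ is continuous in $s$, is less than $\alpha$, and tends to 0 as $s\to0$.

We shall show that $F$ is unique, that it is a probability distribution with an exponential moment, and that

$$\limsup_{\sigma\to0}\frac{A(F;\sigma,\tau)}{\log(1/\sigma)}=K.\tag{11}$$

*A multiplier.* Put $S_G(\sigma)=A(G;\sigma,\tau)/\log(\tau/\sigma)$ and $S_G(\tau)=J(G,\tau)$. This function is continuous on $(0,\tau]$. If $G$ has a density, it extends continuously by $S_G(0)=0$.

Consider the functions in $C[0,\tau]$ which dominate $S_G$ for some $G\in\mathscr F$ with a density. They form a convex set, disjoint from the open convex set $\{g:\max g<K\}$. Separating the two sets gives a probability $\mu$ on $[0,\tau]$ such that

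$$\Lambda(G):=\int_{(0,\tau]}S_G\,d\mu\ge K\tag{12}$$

for all such $G$. By Lemma 3 and the reverse Fatou lemma, (12) extends to all $G\in\mathscr F$.

What follows applies to any probability $\mu$ with this property. Taking $G=F$ shows that $\mu\{0\}=0$ and that $S_F=K$ at all positive points of the support of $\mu$. In particular, every minimizer of $M(\cdot,\tau)$ also minimizes $\Lambda$. We can write

$$\Lambda(G)=\int J(G,s)\,\nu(ds),$$

where $\nu$ is a probability on $(0,\tau]$ whose support has the same infimum as that of $\mu$.

*Uniqueness.* Here we follow Lemma 2 of [8]. If $G$ is another minimizer, then for some $s$ the function $J(\cdot,s)$ is affine on the segment from $F$ to $G$. For positive $f$ and $g$,

$$\frac{f'^2}f+\frac{g'^2}g-\frac{(f'+g')^2}{f+g}=\frac{fg}{f+g}\Big(\frac{f'}f-\frac{g'}g\Big)^2 .$$

Hence $G*N_s$ is a multiple of $F*N_s$, and so $G=cF$. Then $K=cK$, so $c=1$.

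*The variational equation.* Let $u_s$ be the function (3) belonging to $F$, and put

$$v_s(x)=1-E\{Z-u_s(x+sZ)\}^2,\qquad V(x)=\int v_s(x)\,\nu(ds)\in[-\infty,1].$$

Thus $v_s$ is the integrand of (4) at $u=u_s$, and $\int V\,dF=K$.

To bound $u_s$, put $w_s=-s^2\log(\sqrt{2\pi}\,sf_s)\ge0$, so that $w_s'=su_s$. As in [9], Jensen's inequality gives $u_s(y)^2\le2\log E(\exp(Z^2/2)\mid e+sZ=y)\le2w_s(y)/s^2$. Since $F[\xi_1,\xi_k]\ge\alpha$, we obtain

$$s^2u_s(y)^2\le2w_s(y)\le\text{const}\,(1+y^2),\qquad 0<s\le\tau.\tag{13}$$

Let $G\in\mathscr F$ be dominated by $F$ plus a point mass, and differentiate $\Lambda((1-\varepsilon)F+\varepsilon G)$ at $\varepsilon=0$. The integrand $s^2f_s'^2/f_s$ is convex in $\varepsilon$, so its difference quotients decrease as $\varepsilon\downarrow0$. Their limit is $-2su_sg_s'-u_s^2g_s-u_s^2f_s$, where $g_s$ is the density of $G*N_s$. Monotone convergence gives

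$$\int V\,dG\ge\int V\,dF.\tag{14}$$

*The unbounded intervals.* We claim that $V$ takes a negative value on $C_k$. Suppose instead that $V\ge0$ there, and put

$$W(x)=\int Ew_s(x+sZ)\,\nu(ds),\qquad Q(x)=\int Eu_s(x+sZ)^2\,\nu(ds).$$

Since $f_s(y)\to0$ as $y\to\infty$, Fatou's lemma shows that $W(x)\to\infty$. By (13), $W'(x)=\int sEu_s(x+sZ)\,\nu(ds)$, and so $W'^2\le\tau^2Q$. The assumption $V\ge0$ implies $Q\le4$ on $C_k$. Further,

$$\frac d{dx}\,sEu_s(x+sZ)=EZu_s(x+sZ)=\tfrac12\{v_s(x)+Eu_s(x+sZ)^2\}.$$

The bound on $Q$ justifies Fubini's theorem. Hence $W'$ is locally absolutely continuous on $C_k$, and almost everywhere

$$W''=\tfrac12(V+Q)\ge W'^2/(2\tau^2).$$

If $W'$ were positive at a point of $C_k$, it would be unbounded, whereas $|W'|\le2\tau$. So $W'\le0$ on $C_k$, which contradicts $W\to\infty$. This proves the claim, and the same holds on $C_0$.

If $|F^{(i)}|<m_i$ for $i=0$ or $i=k$, we could add a small atom at a point of $C_i$ where $V<0$, contrary to (14). Hence $|F|=1$. Taking $G=F-F^{(i)}+m_i\delta_x$ in (14), with $x\in C_i$, we now find constants $\lambda_i$ such that

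$$V\ge\lambda_i\ \text{ on }C_i,\qquad V=\lambda_i\ \ F^{(i)}\text{-a.e.},\qquad\lambda:=\max(\lambda_0,\lambda_k)<0.\tag{15}$$

This replaces the spline equation of [8], with $V$ in the role of $-4(f^{1/2})''/f^{1/2}$.

For the exponential moment, put $\chi(x)=\exp(\varepsilon\min(|x|,B))$, where $0<\varepsilon\le1$. Let $e\sim F$, $Y=e+sZ$ and $u=u_s(Y)$. By (3), $E\chi(Y)(2Zu-u^2)=E\chi(Y)u^2\ge0$. Moreover,

$$|\chi(e)-\chi(Y)|\le\varepsilon\tau|Z|\exp(\tau|Z|)\,\chi(Y),\qquad E\chi(Y)u^4\le E\chi(Y)Z^4,\qquad\chi(Y)\le\exp(\tau|Z|)\,\chi(e).$$

With the Cauchy–Schwarz inequality these give $\int v_s\chi\,dF\ge-C_4\varepsilon\int\chi\,dF$, where $C_4$ depends only on $\tau$. Integrating with respect to $\nu$ and using (15), we get

$$-C_4\varepsilon\int\chi\,dF\le\int V\chi\,dF\le C_5+\lambda\int\chi\,dF,$$

where $C_5$ does not depend on $B$. Choose $\varepsilon<|\lambda|/C_4$ and let $B\to\infty$. It follows that $\int\exp(\varepsilon|x|)\,dF<\infty$.

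*The support of $\mu$ accumulates at 0.* Suppose not. Then $\nu$ is carried by an interval $[s_0,\tau]$ with $s_0>0$. If $\varphi_s$ is the density of $N_s$, then

$$V(x)=\iint\Big\{2\,\frac{y-x}s\,u_s(y)-u_s(y)^2\Big\}\varphi_s(y-x)\,dy\,\nu(ds),$$

and by (13) this is an entire function of $x$. We use the classical argument from analyticity to discreteness; compare Bickel and Collins [4].

If $V$ is not constant, each set $\{V=\lambda_i\}$ is countable, so $F$ is purely atomic by (15). Lemma 1(c) then gives $M(F,\tau)=1$, contrary to (10). If $V$ is constant, it equals $K$. Then (4) gives

$$K=\int V\,dN_b\le\int J(N_b,s)\,\nu(ds)\le\tau^2/b^2$$

for every $b>0$, again contrary to (10).

Thus $S_F(\sigma)=K$ along a sequence $\sigma\to0$. Since $S_F\le K$ everywhere, (11) follows. The argument also shows that $\mu=\delta_\tau$ cannot satisfy (12) on all of $\mathscr F$. In other words,

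$$\min_{G\in\mathscr F}J(G,\tau)<K(\tau).\tag{16}$$

**Problem D.** *The error of an M-estimator.* Let the design be normal, let $\kappa<1$, and let $F$ be regular. Let $\hat\beta$ minimize $\sum\rho(y_i-x_i^Tb)$, where $\rho$ is convex, Lipschitz and uniquely minimized at 0. By [11] and [3, Theorem 2.1 and Lemma 2.3], $\|\hat\beta-\beta\|$ converges in probability to the unique minimizer $r_\rho\ge0$ of

$$D(r)=\min\big\{E[\rho(e+v)-\rho(e)]:\ \|v-rZ\|_2\le\sqrt\kappa\,r\big\}.$$

Here $e\sim F$, and $v$ ranges over the square integrable functions of $(e,Z)$. We claim that

$$J(F,\tau)\le\kappa\quad\text{implies}\quad r_\rho\ge\tau.\tag{17}$$

PROOF. Suppose that $r=r_\rho<\tau$, and let $v$ attain $D(r)$. Put $Y=e+\tau Z$ and $v'=\tau Z+E(v-\tau Z\mid Y)$. By (3),

$$\|v'-\tau Z\|_2\le\|v-rZ\|_2+(\tau-r)\|E(Z\mid Y)\|_2\le\sqrt\kappa\,\tau .$$

Since $e+v'=E(e+v\mid Y)$, Jensen's inequality gives $D(\tau)\le D(r)$. This contradicts the uniqueness of $r_\rho$. ∎

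**PROOF OF THE THEOREM.** The lower bound in (i) was obtained in Problem A. If $\kappa\ge\alpha$, then (10) gives $T(\kappa-0)=\infty$. If $\kappa<\alpha$, then $T(\kappa)$ is finite by Lemma 2, and the upper bound is (8) with $\mathscr C=\mathscr F$.

From now on let $\kappa<\alpha$, and write $T=T(\kappa)$. Since $M(F_0,\tau)\le\tau^2I(F_0)$, we have

$$T^2\ge\kappa/I(F_0)>0.\tag{18}$$

By Lemma 2, some $F\in\mathscr F$ has $T(F,\kappa)=T$, and every such $F$ has $M(F,T)\le\kappa$. If some $G\in\mathscr F$ had $M(G,T)<\kappa$, then $J(G,s)<\kappa$ for $s$ near $T$. This would give $M(G,\tau)\le\kappa$ for some $\tau>T$, which is impossible. Hence $K(T)=\kappa$, and $F$ is the unique minimizer of Problem C at $\tau=T$. This is $F_\kappa$.

On a closed subset of $\mathscr F$ which omits $F_\kappa$, the upper semicontinuous function $T(\cdot,\kappa)$ has a maximum less than $T$. The weak and vague topologies agree on probability distributions, so (8) completes the proof of (ii).

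For (iii), let $e\sim F_\kappa$, $d=\lfloor e/\sigma\rfloor$ and $Y=e/\sigma+Z$. The exponential moment makes all the entropies finite and (5) valid. We have

$$h(Y)=H(d)-H(d\mid Y)+h(Y\mid d).$$

The last two terms are bounded uniformly in $\sigma$, because $d-\lfloor Y\rfloor$ and $Y-d$ have bounded second moments and $h(Y\mid d)\ge h(Z)$. Hence

$$A(F_\kappa;\sigma,T)=\log(1/\sigma)-H(\lfloor e/\sigma\rfloor)+O(1),$$

and (11) gives the dimension $1-\kappa$. By Lemma 1(a) and (c), $\limsup_{s\to0}J(F_\kappa,s)$ is at most the mass of the singular component. By (11), this mass is at least $\kappa$.

The left side of (11) is unchanged if the upper limit of integration is changed, so $M(F_\kappa,\tau)\ge\kappa$ for every $\tau>0$. Thus $T(F_\kappa,\kappa')=0$ for $\kappa'<\kappa$. Consistency follows from (8) with $\mathscr C=\{F_\kappa\}$ and a diagonal argument.

For (iv), (16) and Lemma 3 give a regular $F\in\mathscr P$ with $J(F,T)<\kappa$. Then $J(F,\tau)\le\kappa$ for some $\tau>T$, and (17) applies.

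For the second assertion of (iv), note that for the measure $\alpha\delta_0$ we have $u_1(y)=y$ and $v_1(x)=1-x^2$. The differentiation leading to (14) gives $J(\alpha\delta_0+\varepsilon\delta_2,1)=\alpha-3\varepsilon+o(\varepsilon)$. Fix an $\varepsilon\le m_k$ for which this number, $\kappa_0$ say, is less than $\alpha$. Take $G\in\mathscr F$ with $|G|=\alpha$. For large $\tau$ we have $G+\varepsilon\delta_{2\tau}\in\mathscr F$, and rescaling and Lemma 1(b) give $J(G+\varepsilon\delta_{2\tau},\tau)\to\kappa_0$. If $\kappa>\kappa_0$, Lemma 3 and (17) therefore apply for all large $\tau$.

Finally, let $\kappa\to0$. Then $T\to0$ by Lemma 2, because $M$ is positive on $\mathscr F$. By (18),

$$I(F_\kappa*N_T)\le\kappa/T^2\le I(F_0).$$

A vague limit point $F\in\mathscr F$ of the $F_\kappa$ is also the limit of the corresponding $F_\kappa*N_T$. Lower semicontinuity gives $I(F)\le\liminf\kappa/T^2\le I(F_0)$ along that sequence. By [8], $F_0$ is the only minimizer of $I$ in $\mathscr F$. So $F=F_0$ and $\kappa/T^2\to I(F_0)$, which is (v). ∎

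Suppose that the points are read from a fixed, continuous and strictly increasing $F$, along nested grids with dense union, and that $\kappa<1$. Then $F_\kappa\to F$ weakly, and Lemma 2 shows that $T(\kappa)$ decreases to $T(F,\kappa)$. For the standard normal law, $J(F,s)=s^2/(1+s^2)$, and the limit is $(\kappa/(1-\kappa))^{1/2}$, the error of least squares.

Three questions remain open. At a jump of $T$, if there is one, (i) only brackets the minimax error. We do not know whether $F_\kappa$ has atoms, or whether it has an absolutely continuous part. And the estimator of Problem B takes exponential time; we do not know whether the minimax error can be attained in polynomial time.
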